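# Identifying network structure from changes of mind in a model of collective decision-making

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy collective that faces a binary decision changes its mind many times. We ask how much this wavering reveals about the wiring of the collective. In the network model of Daniels and Romanczuk, we consider an observer who controls no input, sees no individual node, and records only which option is currently favored. We prove that the exact statistics of this one-bit record determine a connected graph up to isomorphism, along with the coupling $\mu$, the noise strength $\sigma$, and the constant input. The comparison is among all connected graphs and parameters with $\mu\lambda_c\neq\sigma^2$, where $\lambda_c$ is the leading adjacency eigenvalue. Symmetric and cospectral graphs are included, and a single infinitely long record suffices. The result extends to strongly connected networks with directed, signed weights, given no self-coupling, positive readout weights, and one explicit nondegeneracy condition. The leading eigenvalue and the participation ratio appear in the first two terms of a weak-noise expansion. We establish uniqueness only, and give no bound on the amount of data that suffices.

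## Introduction

A collective decision compresses the states of many individuals into a single outcome. Much of the theory of collective behavior relies on this compression, since it suggests that a few statistics of the interaction network should be enough to predict what the group does. It also raises a basic question: does any feature of the network leave no trace at all in the behavior of the group?

Daniels and Romanczuk [1], building on [2], studied leaky, saturating units that receive a common input and independent noise. The group's choice is the sign of the state projected on the leading eigenvector of the adjacency matrix. They found that speed and accuracy near the decision bifurcation depend on the network mainly through the leading eigenvalue $\lambda_c$ and the participation ratio $p$. Their analysis concerns the final choice and the time needed to reach it. The same sign is defined throughout a trial, however, and its reversals are the model's version of the changes of mind that have been decoded from neural populations [3].

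Earlier identification results give the observer much more than these reversals. Albertini and Sontag [4] showed that the input–output map of a deterministic recurrent network determines its weights under genericity assumptions. They vary the input freely, observe a real-valued output, and require different nodes to have different input weights. Fefferman [5] recovered feedforward networks from the complex singularities of the functions they compute, an approach since extended to wider classes of networks and to finitely many samples [6, 7]. Recent results for stochastic neural dynamics use interventions [8] or the covariances between individual neurons [9].

For passive binary observations, the classical results are less encouraging. The sign of a centered stationary Gaussian process reveals its normalized autocorrelation and nothing else [10]. Hidden Markov chains with finitely many states are generically identifiable under suitable conditions [11], but differently wired chains can produce identically distributed binary records [12]. Generic statements also need not apply to unweighted graphs, whose edges all have the same strength.

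Here we ask, in the spirit of Kac [13], whether two different networks can waver in exactly the same way. Under an explicit nondegeneracy condition, we show that they cannot. To our knowledge, this is the first identification theorem for recurrent sigmoid networks that uses only a passive binary record, and it requires no genericity of the graph.

## Results

### Collective decision-making model

Measuring time in units of the relaxation time of one node, we write the dynamics of [1] as

$$
ds=\big(-s+W\tanh s+I\mathbf 1\big)\,dt+\sigma\,dB. \tag{1}
$$

Here $s\in\mathbb R^N$, the input $I$ is a constant that may be zero, and $B$ is a standard Brownian motion. The initial state is independent of $B$ and has finite moments of all orders. This covers both a start from $s=0$ and the stationary state.

A unit readout vector $c$ defines the decision variable and the current choice,

$$
\xi(t)=c\cdot s(t)/\sigma,\qquad \chi(t)=\operatorname{sign}\xi(t).
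$$

The observer has access to the *choice correlations*

$$
C(t_1,\dots,t_n)=\mathbb E\big[\chi(t_1)\cdots\chi(t_n)\big],\qquad n\ge1.
$$

These are equivalent to the joint distributions of the choices at finitely many positive times.

We call a network $(W,c,\sigma,I)$ with $N\ge2$ and $\sigma>0$ *admissible* if the following hold.

1. The real matrix $W$ has zero diagonal, and its nonzero entries form a strongly connected directed graph.
2. Every $c_j$ is positive.
3. Among the nodes with the largest $c_j$, at least one satisfies

$$
\kappa_j:=\frac{(c^TW)_j}{c_j}\notin\{0,\ \sigma^2,\ -\sigma^2\}. \tag{2}
$$

The *graph model* of [1] takes $W=\mu A$ with $\mu>0$ and takes $c$ to be the leading eigenvector of the adjacency matrix $A$. We assume that the graph is simple and connected, with at least two nodes. Then $c$ is positive and $\kappa_j=\mu\lambda_c$ for every $j$, so admissibility means only that $\mu\lambda_c\ne\sigma^2$. This holds whenever $\sigma<1$ and the coupling is at or above the bifurcation $\mu\lambda_c=1$.

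For signed weights, some condition like (2) is necessary. If $c^TW=0$, then $\xi$ is an Ornstein–Uhlenbeck process whose equation does not involve $W$.

### What weak noise reveals

We first locate the statistics of [1] within the record. In the graph model, let $p=1/\sum_jc_j^4$. Let $e_2,\dots,e_N$ be the remaining orthonormal eigenvectors of $A$, with eigenvalues $\lambda_2,\dots,\lambda_N$, and put

$$
q(t)=\sum_{k\ge2}\Big(\sum_jc_j^2e_{k,j}^2\Big)\int_0^te^{2(\mu\lambda_k-1)r}\,dr .
$$

**Proposition 1.** *Consider the graph model with $I=0$ and $s(0)=0$, and fix the graph, $\mu$ and $T$. Let $\mathbb E_0$ refer to the process $d\xi=(\mu\lambda_c-1)\xi\,dt+dB_c$ started at zero, with $B_c$ a standard Brownian motion. As $\sigma\to0$, uniformly over events $F$ determined by $\xi$ on $[0,T]$,*

$$
\mathbb P(F)=\mathbb E_0\Big[1_F\Big(1-\frac{\mu\lambda_c\sigma^2}{3}\int_0^T\Big(\frac{\xi^3}{p}+3q(t)\,\xi\Big)dB_c\Big)\Big]+O(\sigma^4). \tag{3}
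$$

At leading order the graph enters only through $\lambda_c$. The first correction involves $p$ and a weighted spectrum.

For a regular graph, $p=N$ and all the weights in $q$ equal $1/N$, so both terms depend only on the eigenvalues of $A$. For example, the Shrikhande graph and the $4\times4$ rook's graph are regular and cospectral but not isomorphic. Their choice correlations agree up to $O(\sigma^4)$. The question is whether such agreement can ever be exact.

### The choices determine the network

**Theorem 2.** *Suppose that two admissible networks $(W,c,\sigma,I)$ and $(W',c',\sigma',I')$ have the same choice correlations, of all orders, on some nonempty open interval of positive times. Their initial distributions may differ. Then $N=N'$, $\sigma=\sigma'$ and $I=I'$, and after relabeling the nodes, $W=W'$ and $c=c'$.*

In the graph model, the nonzero entries of $W$ give both the edges and the coupling. We therefore obtain a complete graph invariant.

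**Corollary 3.** *Among graph models with $\mu\lambda_c\neq\sigma^2$, the choice correlations determine $\mu$, $\sigma$, $I$, and the graph up to isomorphism.*

The observer also does not need repeated trials.

**Corollary 4.** *For an admissible network, the time averages*

$$
\lim_{T\to\infty}\frac1T\int_0^T\chi(t+t_1)\cdots\chi(t+t_n)\,dt
$$

*exist almost surely for all $n$ and all positive rational lags, and they are not random. Two admissible networks with the same averages are equal up to relabeling.*

### Locating individual nodes in a binary record

The proof, given in the Appendix, has three steps.

First, a change of mind tells the observer that $\xi=0$. Between two closely spaced changes of mind, $\xi$ makes a small random excursion, which acts on the unobserved part of the network as a probe. The expansion in the durations of these excursions is triangular. It can be inverted to give the effect of holding $\xi$ briefly at any sequence of prescribed values. Spontaneous fluctuations thus take the place of a controlled input.

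Second, we continue the prescribed value into the complex plane, toward the nearest pole of $\tanh$. The use of these poles goes back to [5]. In our case the position of each pole depends on the random hidden state, and we see only averages over that state. We therefore approach two conjugate poles at once. The leading divergence survives the averaging, and only terms in which a single node supplies both poles contribute to it. Its coefficient is proportional to $\kappa_j^2(\kappa_j^2-\sigma^4)$, which explains condition (2).

Third, once one node has been isolated, its response to the probe identifies the nodes that drive it. Following edges in this way recovers the whole network.

## Discussion

The statistics $\lambda_c$ and $p$ of [1] summarize decision performance approximately. Our result shows that no summary that merges two admissible graphs can be exact once the time course of the choice is included. Every edge affects the record of a group that reports only one bit at a time.

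Both noise and saturation are needed. Without noise, every graph that starts at rest and receives a positive input favors the same option forever. Without saturation, the leading mode of the graph model decouples from all the others. Noise gives the nodes different states even when the graph treats them identically, and saturation feeds those differences back into the collective mode.

The theorem does not provide a practical reconstruction method. It uses exact correlations of all orders, arbitrarily fine time resolution, and analytic continuation. Proposition 1 shows that the differences between graphs can be very small. How long a record is needed for a graph of a given size remains open.

We also do not know whether the exceptional value $\mu\lambda_c=\sigma^2$ is a real obstruction or a limitation of the proof. Self-coupling and nodes with zero readout weight are not covered. Finally, it would be interesting to know how much can be recovered from accuracy and decision time alone.

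## Appendix

### Separating the decision variable

Let $H=c^\perp$, with orthogonal projection $\Pi$, gradient $\nabla$ and Laplacian $\Delta$. Put $v=\sigma c$ and write $s=z+av$ with $z\in H$, so that $a$ is the value of $\xi$. Define

$$
y_j=\tanh(z_j+av_j),\qquad y_j^0=\tanh z_j,\qquad K=\operatorname{diag}(\kappa_j),\qquad \widetilde W=W-K,\qquad \iota=I\,c\cdot\mathbf 1/\sigma .
$$

Then $c^T\widetilde W=0$, so the range of $\widetilde W$ lies in $H$. Also $\widetilde W_{jj}=-\kappa_j$.

We remove the drift of $\xi$ by the gauge transformation used in pathwise filtering [14]. This drift is $\theta=\partial_a\Phi$, where

$$
\theta=-a+\iota+\sigma^{-2}\sum_j\kappa_jv_jy_j,\qquad
\Phi(a,z)=-\frac{a^2}2+\iota a+\sigma^{-2}\sum_j\kappa_j\log\frac{\cosh(z_j+av_j)}{\cosh z_j}.
$$

Since $\sigma^2\nabla\Phi=\Pi K(y-y^0)$, the drift of $z$ is $G_a+\sigma^2\nabla\Phi$, with

$$
G_a=-z+\Pi(I\mathbf 1+Ky^0)+\widetilde Wy .
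$$

Set

$$
U_a=-\tfrac12\theta^2-\tfrac12\partial_a\theta-\tfrac{\sigma^2}2\Delta\Phi-\tfrac{\sigma^2}2|\nabla\Phi|^2-G_a\cdot\nabla\Phi,\qquad
L_a=\tfrac{\sigma^2}2\Delta+G_a\cdot\nabla+U_a. \tag{4}
$$

We use three facts.

**(a)** The coefficients of $L_a$ are polynomials in $a,z,y^0,y$. The potential $U_a$ has degree at most two in $y$, and its quadratic coefficients are constants. Adding the five terms of (4) in order, the coefficient of $y_j^2$ is

$$
\gamma_j=-\frac{\kappa_j^2c_j^2}{2\sigma^2}+\frac{\kappa_jc_j^2}2+\frac{\kappa_j(1-c_j^2)}2-\frac{\kappa_j^2(1-c_j^2)}{2\sigma^2}+\frac{\kappa_j^2}{\sigma^2}
=\frac{\kappa_j(\kappa_j+\sigma^2)}{2\sigma^2}. \tag{5}
$$

**(b)** For real $a$, the function $G_a+z$ is uniformly bounded. We have $\Phi(0,z)=0$, and both $\Phi$ and $U_a$ equal $-a^2/2+O(1+|a|)$ uniformly in $z$. In particular, both are bounded above. The only term that needs checking is $z_j(y_j-y_j^0)$. It is $O(|a|)$ when $|z_j|\le2v_j|a|$, and it is bounded otherwise, because then $|y_j-y_j^0|\le2e^{-|z_j|}$.

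**(c)** At any time $t_0>0$, the pair $(\xi,z)$ has a strictly positive density $\rho(a,z)$ in the Schwartz class. This is standard for constant nondegenerate noise and a smooth drift with bounded derivatives. Malliavin integration by parts [15, Ch. 2] bounds each derivative of the transition density at a point $s$ by a constant times $\mathbb P(|s(t_0)|\ge|s|)^{1/2}$, with the constant independent of the starting point. The moment assumption gives rapid decay, and the strong maximum principle gives positivity.

For a continuous path $w:[0,t]\to\mathbb R$, let $z_r$ solve $dz_r=G_{w(r)}(z_r)\,dr+\sigma\Pi\,dB$, and define

$$
S[w]f(z)=\mathbb E_z\Big[f(z_t)\exp\int_0^tU_{w(r)}(z_r)\,dr\Big].
$$

Concatenating paths multiplies these operators, with the earlier path on the left. By (b), $S[w]$ preserves polynomial growth bounds, uniformly in $w$ for bounded $t$.

Take as a reference process a Brownian motion $\xi$, together with $z$ driven by the drift $G_\xi$. Girsanov's theorem and Itô's formula give the density of the true process relative to this reference as $\exp(\Phi_{\rm end}-\Phi_{\rm start}+\int U)$. Consequently the path $w(r)=\xi(t_0+r)$, $0\le r\le t$, has density

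$$
D[w]=\int_H\rho(w(0),z)\,e^{-\Phi(w(0),z)}\,\big(S[w]\,e^{\Phi(w(t),\cdot)}\big)(z)\,dz \tag{6}
$$

with respect to Wiener measure with Lebesgue-distributed starting point. By (b), (c) and dominated convergence, $D$ is continuous in the uniform norm and bounded on $\{|w(0)|\le1\}$.

### Derivation of operator identities from changes of mind

Take two networks as in Theorem 2, with primes marking the second, and fix $t_0$ in the observed interval. Let $v_*$ be the largest entry of $v$ and $v'$ together, and put $h=\pi/(2v_*)$.

Let $\mathcal T$ be the space of smooth functions on $H$ that have polynomial growth together with each of their derivatives. For an operator $P$, put

$$
\Omega(P)=\int_H\rho(0,z)\,(P1)(z)\,dz .
$$

We call an operator expression *shared* if $\Omega(P)=\Omega'(P')$, where $P'$ is the same expression formed for the second network. Linear combinations of shared expressions are shared. Studying a partially observed diffusion through an algebra of operators follows the estimation algebras of filtering theory [16].

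**Lemma 5.** *Every product $L_{a_1}\cdots L_{a_n}$ with $n\ge0$ and $|\operatorname{Im}a_m|<h$ is shared.*

*Proof.* Let $\beta$ be a standard Brownian bridge on $[0,1]$. Put $w_\ell(r)=\sqrt\ell\,\beta(r/\ell)$ for $0\le r\le\ell$, and

$$
E(\ell)=2\,\mathbb E\big[1_{\{\beta(1/2)>0\}}\,S[w_\ell]\big].
$$

We first show that products of the $E(\ell)$ are shared. Choose $0=r_0<r_1<\dots<r_n$ with $t_0+r_n$ in the observed interval, and let $\ell_m=r_m-r_{m-1}$. Use the windows $[r_m,r_m+\delta]$ for $m<n$, and $[r_n-\delta,r_n]$. Let $F_\delta$ be the event that $w$ has opposite signs at the two ends of every window and is positive at every midpoint $(r_{m-1}+r_m)/2$. This event involves finitely many choices, so it has the same probability in both networks.

Restrict Wiener measure to the sign changes, condition on the values at the ends of the windows, and rescale those values by $\sqrt\delta$. Each window contributes the factor

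$$
\sqrt\delta\iint_{uu'<0}\frac{e^{-(u-u')^2/2}}{\sqrt{2\pi}}\,du\,du'=\sqrt{2\delta/\pi}.
$$

The transition densities between windows converge boundedly to $(2\pi\ell_m)^{-1/2}$. The conditioned path converges in law to a concatenation of independent bridges from zero to zero, whose midpoints are almost surely nonzero.

The part of $F_\delta$ with $|w(0)|>1$ requires an increment of $\xi$ larger than one in time $\delta$. Its probability is $O(\delta^k)$ for every $k$. On the remaining part we use (6), the continuity and boundedness of $D$, and $\Phi(0,\cdot)=0$. This gives

$$
\lim_{\delta\to0}\Big(\frac{\pi}{2\delta}\Big)^{(n+1)/2}\mathbb P(F_\delta)
=\Omega\big(E(\ell_1)\cdots E(\ell_n)\big)\prod_{m=1}^n\frac1{2\sqrt{2\pi\ell_m}} .
$$

So $E(\ell_1)\cdots E(\ell_n)$ is shared for all small $\ell_m>0$.

Next we expand in the durations. For $f\in\mathcal T$, Itô's formula gives

$$
S[w]f=f+\int_0^\ell S\big[w|_{[0,r]}\big]\,L_{w(r)}f\,dr .
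$$

Iterating $M$ times, we obtain for $\ell\le1$

$$
S[w]f=\sum_{k<M}\int_{0<u_1<\dots<u_k<\ell}L_{w(u_1)}\cdots L_{w(u_k)}f\,du+O\big(\ell^M(1+|z|+\|w\|_\infty)^{d}\big),
$$

where $d$ depends on $M$ and $f$.

Put $\Lambda_n=\frac1{n!}\partial_a^nL_a|_{a=0}$. Substitute $w_\ell$ and apply Taylor's theorem in $a$. The remainders grow polynomially, and $\|\beta\|_\infty$ has all moments. Hence, for every $M$,

$$
E(\ell)f=\sum_{k<M}\ell^{k/2}E_kf+O\big(\ell^{M/2}(1+|z|)^{d}\big). \tag{7}
$$

Here $E_0$ is the identity. In general, $E_k$ is a linear combination of the products $\Lambda_{n_1}\cdots\Lambda_{n_r}$ with $\sum_i(n_i+2)=k$. Its coefficients are moments of the bridge and do not depend on the network. In particular,

$$
E_{n+2}=\alpha_n\Lambda_n+(\text{a polynomial in }\Lambda_0,\dots,\Lambda_{n-2}),\qquad
\alpha_n=2\,\mathbb E\Big[1_{\{\beta(1/2)>0\}}\int_0^1\beta(u)^n\,du\Big].
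$$

Given a positive value of $\beta(1/2)$, each $\beta(u)$ with $0<u<1$ is Gaussian with positive mean. Thus $\alpha_n>0$ for odd as well as even $n$. By induction, each $\Lambda_n$ is a noncommutative polynomial in the $E_k$, with coefficients that do not depend on the network.

Now expand $\Omega(E(\ell_1)\cdots E(\ell_n))$ by (7), first in $\ell_n$, then in $\ell_{n-1}$, and so on. At each stage the operator being expanded acts on a function in $\mathcal T$, and the operators to its left preserve polynomial bounds. It follows that all products of the $E_k$ are shared, and hence so are all products of the $\Lambda_n$.

The latter give the Taylor coefficients at zero of $\Omega(L_{a_1}\cdots L_{a_n})$. By (a) and (c), this function is holomorphic on the product of the strips $|\operatorname{Im}a_m|<h$, for both networks. The identity theorem completes the proof. ∎

### Isolating single nodes

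Define the *threshold* of node $j$ by $x_j(z)=-z_j/v_j$, so that $y_j=\tanh\big(v_j(a-x_j)\big)$. It is the value of the decision variable at which that node would be indifferent. Put

$$
Q_a=L_a-L_0=Y_a+U_a-U_0,\qquad Y_a=\big(\widetilde W(y-y^0)\big)\cdot\nabla .
$$

For $\phi\in C_c^\infty(\mathbb R)$, define

$$
m_\phi(z)=\sum_j\omega_j\,\phi(x_j),\qquad
\omega_j=\begin{cases}\dfrac{\pi\,\kappa_j^2(\kappa_j^2-\sigma^4)}{8\,v_*^4\,\sigma^4}&\text{if }v_j=v_*,\\[2mm]0&\text{if }v_j<v_*.\end{cases}
$$

**Lemma 6.** *In either network, for every Schwartz function $g$ on $H$ and every $f\in\mathcal T$,*

$$
\lim_{\epsilon\downarrow0}\ \epsilon^3\int_{\mathbb R}\phi(u)\int_H g\;Q_{u+i(h-\epsilon)}\,Q_{u-i(h-\epsilon)}f\;dz\,du=\int_Hg\,m_\phi\,f\,dz .
$$

*Proof.* Let $a=u+i(h-\epsilon)$, and write $y$ and $\bar y$ for the values at $a$ and $\bar a$. Put $b_j=u-x_j$. If $v_j<v_*$, then $y_j$ is bounded uniformly in $b_j$ and in small $\epsilon$. If $v_j=v_*$, then, with the same uniformity,

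$$
y_j=\coth\big(v_*(b_j-i\epsilon)\big)=\frac1{v_*(b_j-i\epsilon)}+O(1). \tag{8}
$$

We have $Y_a\bar y_j=(1-\bar y_j^2)\big(\widetilde W(y-y^0)\big)_j$. Together with (a), this shows that $Q_aQ_{\bar a}f$ is a polynomial of degree at most four in $(y,\bar y)$. Its coefficients grow polynomially in $z$, uniformly for $u\in\operatorname{supp}\phi$ and small $\epsilon$.

Terms of degree four arise only from $U_aU_{\bar a}f$ and $(Y_aU_{\bar a})f$. Since $\widetilde W_{jj}=-\kappa_j$, those involving only the index $j$ are

$$
\big(\gamma_j^2\,y_j^2\bar y_j^2+2\gamma_j\kappa_j\,y_j\bar y_j^3\big)f. \tag{9}
$$

We show that all other terms are negligible. The map $(u,z)\mapsto(b_1,\dots,b_N)$ is a linear isomorphism onto $\mathbb R^N$, because $v_jb_j=z_j+uv_j$. Any coefficient, multiplied by $\phi(u)g(z)$, is therefore bounded by a constant times $\prod_j(1+b_j^2)^{-1}$. By (8),

$$
\int_{\mathbb R}\frac{|y_j|^k}{1+b_j^2}\,db_j=
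\begin{cases}O(1),&k=0,\\ O(\log(1/\epsilon)),&k=1,\\ O(\epsilon^{1-k}),&k\ge2.\end{cases}
$$

Thus every monomial other than those in (9) with $v_j=v_*$ has integral $O(\epsilon^{-2}\log(1/\epsilon))$. The same estimate lets us drop the $O(1)$ term of (8) in (9).

Finally, substitute $b_j=\epsilon t$ in the integral over $u$, and use

$$
\int_{\mathbb R}\frac{dt}{(t-i)^2(t+i)^2}=\frac\pi2,\qquad
\int_{\mathbb R}\frac{dt}{(t-i)(t+i)^3}=-\frac\pi4 .
$$

By dominated convergence, a node with $v_j=v_*$ contributes

$$
\frac{\pi}{2v_*^4}\,\gamma_j(\gamma_j-\kappa_j)\int_Hg\,\phi(x_j)f\,dz .
$$

By (5), the prefactor is $\omega_j$. ∎

We can now pass from averages over hidden states to a single hidden state in each network.

**Lemma 7.** *There are points $z_*\in H$ and $z_*'\in H'$, each with pairwise distinct thresholds, such that*

$$
\big(Y_{a_n}\cdots Y_{a_1}m_\phi\big)(z_*)=\big(Y'_{a_n}\cdots Y'_{a_1}m'_\phi\big)(z'_*) \tag{10}
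$$

*for all $n\ge0$, all real $a_1,\dots,a_n$, and all $\phi\in C_c^\infty(\mathbb R)$.*

*Proof.* We claim that every product of operators $Q_a$, with $|\operatorname{Im}a|<h$, and multiplication operators $m_\phi$ is shared. We use induction on the number of factors $m_\phi$. Lemma 5 covers the case with none.

Otherwise write the product as $P_1m_\phi P_2$. Let $g$ be the formal transpose of $P_1$ applied to $\rho(0,\cdot)$, and let $f=P_21$. Then $g$ is Schwartz and $f\in\mathcal T$. Lemma 6 expresses $\Omega(P_1m_\phi P_2)$ as a limit of integrals of values of $\Omega$ on products with one fewer such factor. The same formula holds in the second network, which proves the claim.

For a function $m$, the commutator $[Q_a,m]$ is multiplication by $Y_am$. Hence all products of the functions $Y_{a_n}\cdots Y_{a_1}m_\phi$ are shared.

Restrict the $a_m$ to rational values. Restrict $\phi$ to polynomials with rational coefficients, multiplied by fixed cutoffs that equal one on $[-k,k]$, $k\in\mathbb N$. We obtain countably many bounded real functions, which define continuous maps $\Psi:H\to\mathbb R^{\mathbb N}$ and $\Psi':H'\to\mathbb R^{\mathbb N}$.

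The images of $\rho(0,z)\,dz$ and $\rho'(0,z')\,dz'$ under these maps have the same positive total mass and the same mixed moments. Since each coordinate is bounded, the two image measures are equal.

For $i\neq j$, the linear form $x_i-x_j$ is nonzero on $H$, because its coefficient vector is nonzero and orthogonal to $c$. The points with distinct thresholds therefore form a countable union of compact sets and have full measure. Their images under $\Psi$ and $\Psi'$ are Borel sets of full measure for the same nonzero measure, so they intersect. This gives $z_*$ and $z_*'$ satisfying (10) for the countable family.

Both sides of (10) are continuous in the $a_m$, and they depend linearly on finitely many derivatives of $\phi$ at finitely many points. The general case follows by approximation. ∎

### Reconstruction of the edges

*Proof of Theorem 2.* Write

$$
Y_a=\sum_j\eta_j(a,x_j)\,D_j,\qquad \eta_j(a,x)=\tanh\big(v_j(a-x)\big)+\tanh(v_jx),
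$$

where $D_j$ is differentiation along column $j$ of $\widetilde W$. By the Leibniz rule, each side of (10) is a finite linear combination of products $\prod_m\partial_x^{k_m}\eta_{j_m}(a_m,x_{j_m})$. The identity therefore extends meromorphically in each $a_m$.

Fix $b>0$ and a polynomial $\psi$. Multiply by $\psi(a_m-ib)$ and sum the residues on the line $\operatorname{Im}a_m=b$. This replaces $\partial_x^k\eta_j(a_m,x_j)$ by $o_j(b)\,\psi^{(k)}(x_j)/v_j$, where $o_j(b)$ is one if $2bv_j/\pi$ is an odd integer and zero otherwise. Hence (10) remains true when each $Y_{a_m}$ is replaced by any field

$$
V_{b,\psi}=\sum_jo_j(b)\,\psi(x_j)\,\frac{D_j}{v_j}.
$$

By Hermite interpolation, $\psi$ may be any smooth function. These fields act on thresholds by

$$
V_{b,\psi}\,x_i=\sum_jo_j(b)\,\psi(x_j)\,M_{ij},\qquad M_{ij}=-\frac{\widetilde W_{ij}}{v_iv_j}. \tag{11}
$$

Write $i\sim i'$ if $(Px_i)(z_*)=(P'x'_{i'})(z_*')$ for every product $P$ of these fields, including the empty product. Related nodes have equal thresholds, so each node has at most one partner.

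Below, a function is *localized at* a number if its support lies in a small interval around that number containing no other threshold value at $z_*$ or $z'_*$.

*The first pair.* By symmetry, assume that the first network attains $v_*$. Condition (2) gives a node $i$ with $\omega_i\neq0$. Take $\phi$ localized at $x_i(z_*)$ and equal to one nearby. Equation (10) with $n=0$ shows that the second network has a node $i'$ with the same threshold and with $\omega'_{i'}=\omega_i$.

Now take $\phi(x)=x$ nearby. Near the two base points, $m_\phi=\omega_ix_i$ and $m'_\phi=\omega_ix'_{i'}$. Therefore $i\sim i'$.

*Following an edge.* Suppose that $i\sim i'$ and $W_{ij}\ne0$. Choose $b=\pi/(2v_j)$, and take $\psi$ localized at $x_j(z_*)$ and equal to one nearby. By (11), the second network has a node $j'$ with the same threshold as $j$, and

$$
o'_{j'}(b)=1,\qquad M'_{i'j'}=M_{ij}\neq0 .
$$

Now take $\psi(x)=x$ nearby. Near the base points, $V_{b,\psi}x_i=M_{ij}x_j$ and $V'_{b,\psi}x'_{i'}=M_{ij}x'_{j'}$. Therefore $j\sim j'$.

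The equality $o'_{j'}(b)=1$ implies $v'_{j'}\ge v_j$. Since $j'\ne i'$ and $M'_{i'j'}\neq0$, we may exchange the two networks and obtain the reverse inequality. Thus $v'_{j'}=v_j$.

*All nodes.* The preceding step applies to the edges of either network, and both networks are strongly connected. So $\sim$ is a bijection between the node sets that preserves $v$ and the off-diagonal entries of $M$. It follows that $N=N'$ and $\sigma=|v|=|v'|=\sigma'$. After relabeling, $c=c'$ and $W_{ij}=W'_{ij}$ for $i\ne j$. Both diagonals vanish, so $W=W'$.

*The input.* Uniformly in real $a$, we have $U_a=-\theta^2/2+O(1+|z|)$. Also $y_j\to\pm1$ as $a\to\pm\infty$. Dominated convergence gives

$$
\lim_{a\to\infty}\frac{\Omega(L_a)-\Omega(L_{-a})}{2a}=\iota\,\Omega(\mathrm{Id}).
$$

Since $\Omega(\mathrm{Id})>0$, Lemma 5 yields $\iota=\iota'$, and hence $I=I'$. ∎

### Time averages

*Proof of Corollary 4.* The generator of (1) maps $|s|^2$ to at most $-|s|^2$ plus a constant, and the transition density is positive. The diffusion therefore has a unique invariant distribution, and its stationary version is ergodic [17, Ch. 4].

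In the stationary state, $s$ differs from a stationary Ornstein–Uhlenbeck process by a bounded term. The invariant distribution thus has all moments, and by (c) it has a positive density.

By Birkhoff's theorem, the time averages of the stationary process converge almost surely to the stationary choice correlations. This event is invariant under time shifts. For any initial distribution, the law of $s(1)$ is absolutely continuous with respect to the invariant one, so the same limits hold.

Choice correlations are continuous in positive times, because $\xi$ is continuous and $\mathbb P(\xi(t)=0)=0$. Rational lags therefore determine all of them. Apply Theorem 2 to the two stationary processes. ∎

### Derivation of the weak-noise expansion

*Proof of Proposition 1.* The process $u=s/\sigma$ satisfies $du=\big(Wu-u+r(u)\big)dt+dB$, where

$$
r(u)=W\big(\sigma^{-1}\tanh(\sigma u)-u\big)=-\tfrac{\sigma^2}3Wu^3+O(\sigma^4|u|^5).
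$$

Powers of $u$ are taken entrywise, and $r(u)=O(\sigma^2|u|^3)$. Let $\mathbb P_0$ be the law with $r$ omitted. Then $d\mathbb P/d\mathbb P_0=e^J$, where

$$
J=\int_0^Tr\cdot dB-\frac12\int_0^T|r|^2\,dt
$$

and $B$ now denotes the driving noise under $\mathbb P_0$.

Under both laws, the moments of $u$ on $[0,T]$ are bounded uniformly in $\sigma$. Hence $J^2$ has mean $O(\sigma^4)$ under both. Since $|e^J-1-J|\le J^2(1+e^J)$, we obtain

$$
e^J=1-\frac{\sigma^2}3\int_0^TWu^3\cdot dB+O(\sigma^4)\qquad\text{in }L^1(\mathbb P_0).
$$

Under $\mathbb P_0$, the process $\xi=c\cdot u$ is driven by $B_c=c\cdot B$. The centered Gaussian process $\Pi u$ is driven by $\Pi B$ and is independent of $\xi$.

Condition on $\xi$. The integral against $\Pi\,dB$ has conditional mean zero. The integrand against $dB_c$ is $\mu\lambda_c\sum_jc_ju_j^3$, whose conditional mean is

$$
\mu\lambda_c\Big(\xi^3\sum_jc_j^4+3\xi\sum_jc_j^2\operatorname{Var}(\Pi u)_j\Big)=\mu\lambda_c\Big(\frac{\xi^3}p+3q(t)\,\xi\Big).
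$$

This proves (3). ∎

## References

[1] B. C. Daniels and P. Romanczuk. Quantifying the impact of network structure on speed and accuracy in collective decision-making. arXiv:1903.09710, 2019.

[2] B. C. Daniels, J. C. Flack, and D. C. Krakauer. Dual coding theory explains biphasic collective computation in neural decision-making. *Frontiers in Neuroscience*, 11:313, 2017.

[3] R. Kiani, C. J. Cueva, J. B. Reppas, and W. T. Newsome. Dynamics of neural population responses in prefrontal cortex indicate changes of mind on single trials. *Current Biology*, 24:1542–1547, 2014.

[4] F. Albertini and E. D. Sontag. For neural networks, function determines form. *Neural Networks*, 6:975–990, 1993.

[5] C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10:507–555, 1994.

[6] V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. arXiv:2006.11727, 2020. See also arXiv:1906.06994.

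[7] P. Grohs and M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.

[8] H. M. Tolle, C. Balsells-Rodas, Y. Wang, P. A. M. Mediano, and A. Nejatbakhsh. Identifying neural dynamics using nonlinear interventional state space models. arXiv:2611.08113, 2026.

[9] A. J. Wakhloo and S. Mizera. Connectivity from activity in spiking neural networks. arXiv:2611.21592, 2026.

[10] J. H. Van Vleck and D. Middleton. The spectrum of clipped noise. *Proceedings of the IEEE*, 54:2–19, 1966.

[11] E. S. Allman, C. Matias, and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37:3099–3132, 2009.

[12] P. Kienker. Equivalence of aggregated Markov models of ion-channel gating. *Proceedings of the Royal Society B*, 236:269–309, 1989.

[13] M. Kac. Can one hear the shape of a drum? *American Mathematical Monthly*, 73:1–23, 1966.

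[14] M. H. A. Davis. On a multiplicative functional transformation arising in nonlinear filtering theory. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 54:125–139, 1980.

[15] D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2nd edition, 2006.

[16] R. W. Brockett and J. M. C. Clark. The geometry of the conditional density equation. In *Analysis and Optimisation of Stochastic Systems*. Academic Press, 1980.

[17] R. Khasminskii. *Stochastic Stability of Differential Equations*. Springer, 2nd edition, 2012.
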